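\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\dist}{dist}

\title{Source Conditions Add: Sharp Thresholds for Inference on\\ Functionals of Inverse Problems with Bounded Densities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
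\maketitle

\begin{abstract}
We study inference on a linear functional of the solution to a conditional moment equation. The primal and dual solutions satisfy source conditions of orders $\beta_h$ and $\beta_q$ and lie in general function classes of statistical radius $n^{-\alpha}$. Existing guarantees use only the larger order, and they need $\alpha>1/4$ however large it is. We show that, under the density bounds customary in nonparametric instrumental regression, the two orders add. If $s=\min(\beta_h,1)+\min(\beta_q,1)$ exceeds one, then root-$n$ asymptotically normal inference is possible for every $\alpha>1/(2+2s)$. This threshold is always below $1/4$, and it equals $1/6$ at $\beta_h=\beta_q=1$, where $1/3$ was previously required. We also find the threshold for $s<1$, and we prove matching lower bounds for all $s\neq1$. The estimator does not use the source orders, and the classes need not be convex.
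\end{abstract}

\section{Introduction}

Many causal parameters in instrumental variable (IV) and proxy models have the form
\begin{equation*}
\theta_0=\E[\tilde m(W;h_0)],\qquad \T h_0=r_0,\qquad \T h=\E[h(X)\mid Z=\cdot\,].
\end{equation*}
Here $X$ and $Z$ are functions of the observation $W$, the maps $h\mapsto\tilde m(W;h)$ and $q\mapsto m(W;q)$ are known and linear, and $r_0$ is the Riesz representer of $q\mapsto\E[m(W;q)]$. Let $a_0$ represent $h\mapsto\E[\tilde m(W;h)]$, and let $q_0$ solve the dual equation $\T^*q_0=a_0$. Inference rests on the doubly robust score and its bias:
\begin{equation}\label{eq:dr}
\psi(W;h,q)=\tilde m(W;h)+m(W;q)-h(X)q(Z),\qquad
\E[\psi(W;h,q)]-\theta_0=-\E[(h_0-h)(X)\,(q_0-q)(Z)].
\end{equation}

\citet{BKMNSU} assume source conditions $h_0\in\mathrm{range}(\T^*\T)^{\beta_h/2}$ and $q_0\in\mathrm{range}(\T\T^*)^{\beta_q/2}$, and estimate both functions over classes of critical radius $\delta_n$. With $\beta=\max(\beta_h,\beta_q)$, their main theorem gives asymptotic normality if $\delta_n=o(n^{-\alpha_1})$. Their weakest stated requirement, for a limiting case of smooth classes, is $\delta_n=o(n^{-\alpha_2})$. The exponents are
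\begin{equation*}
\alpha_1=\min\Big\{\frac{1+\min(\beta,1)}{2+4\min(\beta,1)},\ \frac{1+\beta}{4\beta}\Big\},\qquad \alpha_2=\frac{1+\beta}{2+4\beta}.
\end{equation*}
Both come from bounding the bias in \eqref{eq:dr} by a product of two estimation errors. They therefore exceed $1/4$, the exponent familiar from regression problems. Neither benefits from the smaller source order.

\medskip\noindent\textbf{Main contribution.}
We find the exact exponent when $(X,Z)$ has a bounded joint density and marginal densities bounded away from zero. Put
\begin{equation*}
b_h=\min(\beta_h,1),\qquad b_q=\min(\beta_q,1),\qquad s=b_h+b_q,\qquad b=\max(b_h,b_q),
\end{equation*}
and define
\begin{equation}\label{eq:astar}
\alpha_\star=\begin{cases}\dfrac1{2+2s}, & s>1,\\[2ex] \min\Big\{\dfrac{2-b}{4},\ \dfrac{1+b}{2+4b}\Big\}, & s\le1.\end{cases}
\end{equation}
For classes of radius $\delta_n=n^{-\alpha}$, measured by metric entropy, we construct an estimator that is root-$n$ asymptotically normal whenever $\alpha>\alpha_\star$ (Theorem~\ref{thm:main}). It does not need to know either source order, or which is larger. If $\alpha<\alpha_\star$ and $s\ne1$, there are such classes over which no estimator is uniformly root-$n$ consistent (Theorem~\ref{thm:lower}).

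We have $\alpha_\star<\alpha_2\le\alpha_1$ whenever $\beta>1/2$. For $\beta\le1/2$ the three exponents coincide. If $s>1$, the requirement is weaker than the one for regression. This is the case, for example, when one order is at least one and the other is merely positive. At $\beta_h=\beta_q=1$, a sparse linear model or a neural network may have nearly $n^{2/3}$ parameters, in place of $n^{1/3}$.

\begin{table}[h]
\centering
\begin{tabular}{l|ccccc}
$(\beta_h,\beta_q)$ & $(0.75,\,0.1)$ & $(1,\,0.1)$ & $(1,1)$ & $(3,3)$ & $(\infty,\infty)$\\ \hline
$\alpha_1$ & 0.350 & 0.333 & 0.333 & 0.333 & 0.250\\
$\alpha_2$ & 0.350 & 0.333 & 0.333 & 0.286 & 0.250\\
$\alpha_\star$ & 0.313 & 0.238 & 0.167 & 0.167 & 0.167
\end{tabular}
\caption{Required exponent in $\delta_n=n^{-\alpha}$. A smaller value permits larger classes.}
\end{table}

The density bounds are an assumption that \citet{BKMNSU} do not make. Some restriction on the joint law is necessary for any exponent below $1/4$ (Remark~\ref{rem:need}). Section~\ref{sec:setup} lists the other differences between the two settings. Our estimator searches over nets, and we make no claim of computational efficiency.

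\medskip\noindent\textbf{Main techniques.}
Singular directions of $\T$ with singular value below $\tau$ contribute only $O(\tau^{1+s})$ to $\theta_0$. It is therefore enough to estimate the remaining directions \emph{without bias}, even at a large variance. A bounded density makes $\T$ Hilbert--Schmidt, so there are only $O(\tau^{-2})$ of them. The difficulty is that we have no model for $\T$, so its singular functions cannot be estimated.

We instead learn linear spaces that act as the leading singular spaces as far as the given classes can tell. An online aggregation rule gives spaces that approximate $h_0$ and $q_0$ (Section~\ref{sec:approx}). A regularity lemma enlarges them until they are nearly decoupled from their orthogonal complements (Section~\ref{sec:decouple}). The natural greedy enlargement may take $\tau^{-2}$ rounds, each needing new data, which would ruin the rate. Ours takes $O(\log n)$ rounds. Finally, a Tikhonov iteration on fresh folds turns the estimation error in these spaces into martingale noise (Section~\ref{sec:iterate}).

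\section{Related Work}

\noindent\textbf{Inference under source conditions.}
\citet{BKMNSU22} treat functionals whose dual solution has source order one. \citet{BKMNSU}, the closest work to ours, introduce source condition double robustness. We take from them the framework, the closedness condition, and the idea of selecting from a set of approximate solutions. \citet{TS} choose the regularization from the data and match the rates available when the source order is known. \citet{OR} analyze kernel adversarial estimators, \citet{Shen} allow equations without solutions, and \citet{GR} study when inference is locally uniform. To our knowledge, no earlier guarantee over general classes depends on the sum of the two orders or allows $\alpha<1/4$.

\medskip\noindent\textbf{Bounded densities and learned features.}
Density bounds or the Hilbert--Schmidt property are standard in nonparametric IV regression \citep{HH,DFFR,CC}. \citet{BJ} give minimax rates for functionals when a known basis is linked to the operator. Spectral feature methods learn a basis by fitting a low-rank model of the operator \citep{Wang,Meunier}. We assume neither a link condition nor a model for the operator.

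\medskip\noindent\textbf{Sources of our tools.}
Independent, undersmoothed fits of the two nuisance functions are due to \citet{NR}. Our iteration plays the role of the higher-order influence functions of \citet{RLTV}; see \citet{LMR} for a proximal version. The aggregation rule adapts defensive forecasting and swap regret \citep{VTS,BM}, with an update in the style of \citet{Catoni}. The decoupling step uses the energy increment of \citet{FK}. The lower bounds use mixtures over sparse alternatives, as in \citet{CG}, and random subsampling of a mixture, as in \citet{Wyner}.

\section{Problem Statement and Preliminaries}\label{sec:setup}

We observe $n$ independent copies of $W$, with $n$ even. The operator $\T$ acts from $L_2(P_X)$ to $L_2(P_Z)$. The law $P$ and the function classes may change with $n$. The known constants $\kappa\ge1$ and $\alpha\in(0,1/2)$ and the unknown orders $\beta_h,\beta_q>0$ are fixed. Set
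\begin{equation*}
\delta=n^{-\alpha},\qquad d=\max(\delta,n^{-1/4}),\qquad L=\log n,\qquad \tau=L^3d,\qquad J=\lceil\log_2(\kappa n)\rceil .
\end{equation*}
We often use the inequality $d^{-2}\le nd^2$.

\begin{assumption}[Bounded densities]\label{a:dens}
For known probability measures $\nu_X,\nu_Z$, the pair $(X,Z)$ has a density $p\le\kappa$ with respect to $\nu_X\otimes\nu_Z$. Both marginal densities are at least $1/\kappa$.
\end{assumption}

No smoothness of $p$ is assumed. We write $\|\cdot\|$ and $\ip\cdot\cdot$ for $L_2$ norms and inner products under the reference measures, and $\|\cdot\|_P$ for the norm under $P$. For functions of $X$ alone or $Z$ alone, the two norms agree up to a factor $\sqrt\kappa$. Let $B(u,v)=\E[u(X)v(Z)]$. Then
\begin{equation}\label{eq:product}
B(u,v)^2\le\E[u(X)^2v(Z)^2]\le\kappa\|u\|^2\|v\|^2,\qquad \|p\|^2\le\kappa .
\end{equation}

\begin{assumption}[Mean-square continuity]\label{a:msc}
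The primal and dual equations have solutions, and $h_0,q_0$ are those of least $\|\cdot\|_P$ norm. For all square-integrable $u,v$, we have $\E[\tilde m(W;u)^2]\le\kappa\|u\|^2$ and $\E[m(W;v)^2]\le\kappa\|v\|^2$. Also $|\tilde m(W;h_0)|\le\kappa$ and $|m(W;q_0)|\le\kappa$.
\end{assumption}

\begin{assumption}[Realizability and complexity]\label{a:class}
Known classes $\cH\ni h_0$ and $\cQ\ni q_0$ consist of functions bounded by one. Known critic classes $\cG$ and $\cF$ lie in the unit balls of $L_2(\nu_X)$ and $L_2(\nu_Z)$. For every $\epsilon\in[\delta^2,\delta]$, each of the four classes contains an $\epsilon$-net of log-cardinality at most $n\delta^4/\epsilon^2$.
\end{assumption}

The net condition follows from the entropy-integral inequality $\int_{\delta^2/2}^{\delta}\sqrt{\log N(\epsilon)}\,d\epsilon\le\sqrt n\delta^2/2$, of the kind commonly used to compute critical radii. If the condition holds for $\delta$, then it holds with $d$ in place of $\delta$.

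\begin{assumption}[Source conditions]\label{a:source}
$h_0=(\T^*\T)^{\beta_h/2}w_0$ and $q_0=(\T\T^*)^{\beta_q/2}\tilde w_0$, with $\|w_0\|_P,\|\tilde w_0\|_P\le\kappa$.
\end{assumption}

Let $h_*=(\T^*\T+d^2)^{-1}\T^*\T h_0$ be the population Tikhonov solution, and let $q_*$ be its dual analogue.

\begin{assumption}[Closedness]\label{a:closed}
(a) $\frac12\T(h_0-\cH)\subseteq\cF$ and $\frac12\T^*(q_0-\cQ)\subseteq\cG$.

(b) $f_0:=\kappa^{-2}d^{-1-b_h}\T(h_0-h_*)\in\cF$ and $\kappa^{-2}d^{-1-b_q}\T^*(q_0-q_*)\in\cG$.
\end{assumption}

Since $\|\T\|\le1$, the spectral theorem gives $\|h_0-h_*\|_P\le\kappa d^{b_h}$ and $\|\T(h_0-h_*)\|_P\le\kappa d^{1+b_h}$. Moreover, $\T^*\T(h_0-h_*)=d^2h_*$. Hence
\begin{equation}\label{eq:pair}
\|f_0\|\le1,\qquad \|\gamma h_0-\T^*f_0\|_P\le d,\qquad\text{where }\gamma=\kappa^{-2}d^{1-b_h}\le 1 .
\end{equation}

\begin{remark}[Relation to the setting of \citealp{BKMNSU}]\label{rem:assump}
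Suppose the classes have entropy at most $k\log(n/\epsilon)$, as do sparse linear models and neural networks with bounded weights for suitable $k$. Then Assumption~\ref{a:class} holds when $\delta^2\gtrsim kL/n$. For such classes, part (b) of Assumption~\ref{a:closed} follows from part (a) and the realizability condition $h_*\in\cH$, $q_*\in\cQ$, which that paper imposes at its own regularization level. Indeed, we may replace $\cF$ by the intersection of $\{cf:f\in\cF,\ 0\le c\le2d^{-2}\}$ with the unit ball, and likewise $\cG$. The entropy at scale $\delta^2$ remains $O(kL)$. For richer classes (b) is an extra requirement, and Remark~\ref{rem:nob} says what holds without it.

We do not need convexity, or realizability of higher Tikhonov iterates. On the other hand, we treat only the unprojected operator $\T$, and we require mean-square continuity on all of $L_2$.
\end{remark}

\begin{example}
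In IV regression with a bounded outcome, $m(W;q)=Yq(Z)$. A weighted average of the structural function has $\tilde m(W;h)=\omega(X)h(X)$ with $\omega$ bounded. For variables supported on cubes, one takes uniform reference measures. Proximal inference with continuous proxies, a binary treatment and finitely many covariate values is also covered. A continuous covariate shared by $X$ and $Z$ is excluded by Assumption~\ref{a:dens}.
\end{example}

\noindent\textbf{Notation and sample splitting.}
Assumptions~\ref{a:dens}--\ref{a:class} are in force throughout, and all statements are for large $n$. The symbols $C$ and $\lesssim$ involve constants that depend only on $\kappa$, except in the lower bounds, where they may also depend on the source orders. ``With high probability'' means with probability $1-O(1/n)$. We fit the nuisance functions on one half of the sample. Each step below, on each of the primal and dual sides, receives its own fixed fraction of that half. When a construction is symmetric we describe only the primal side. A \emph{robust estimate} is the median-of-means estimate of Appendix~\ref{app:mom}.

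\section{Learning Linear Spaces from General Function Classes}

\subsection{Spaces that Approximate the Solutions}\label{sec:approx}

By \eqref{eq:pair}, a multiple of $h_0$ is close to $\T^*f_0$. We fit one linear operator that is accurate on every such pair at once.

List all pairs $(f_i,k_i)$, $i\le I$, in which $f_i$ belongs to a $d$-net of $\cF$ and $k_i=ch$, with $h$ in a $d$-net of $\cH$ and $c\in d\mathbb Z\cap[0,1]$. Let $\mathbb B$ be the ball of radius $\kappa$ in the span of the $f_i$. Put $\eta=1/(32\kappa^2)$ and start from weights $\Omega_{i,0}=1$. For the observations $t=1,\dots,N$ of this step, define
\begin{gather*}
g_t(x)=\argmin_{g\in\mathbb B}\sum_i\Omega_{i,t-1}\big(k_i(x)-\ip g{f_i}\big)^2,\\
\Delta_{i,t}=k_i(X_t)-\ip{g_t(X_t)}{f_i},\qquad \xi_{i,t}=\eta\Delta_{i,t}\big(f_i(Z_t)-\ip{g_t(X_t)}{f_i}\big),\\
\Omega_{i,t}=\Omega_{i,t-1}\big(1+\xi_{i,t}+\xi_{i,t}^2-4\kappa^2\eta^2\Delta_{i,t}^2\big).
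\end{gather*}
Let $(Kf)(x)=N^{-1}\sum_t\ip{g_t(x)}f$. Let $U_0\subset L_2(\nu_X)$ be spanned by the left singular functions of $K$ whose singular values exceed $d$. The dual construction gives $V_0\subset L_2(\nu_Z)$.

\begin{lemma}[Approximation]\label{lem:approx}
The spaces $U_0$ and $V_0$ have dimension at most $\kappa^2d^{-2}$. Under Assumptions~\ref{a:source} and~\ref{a:closed}(b), with high probability,
\begin{equation*}
\dist(h_0,U_0)\lesssim d^{b_h},\qquad\dist(q_0,V_0)\lesssim d^{b_q}.
\end{equation*}
\end{lemma}

For $\beta_h=1$ and $\alpha\le1/4$, the lemma locates a space within $O(\delta)$ of $h_0$. By comparison, the strong-norm rate of \citet{BKMNSU} for $h_0$ itself is $\delta^{1/2}$.

\subsection{Decoupling the Spaces from Their Complements}\label{sec:decouple}

Approximation alone is not enough. The part of $h_0$ outside $U_0$ may be strongly correlated with functions in $V_0$, and inversion would amplify this correlation. We now remove it.

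Let $\cU=\cH\cup(\cH-\cH)\cup\cG$ and $\cV=\cQ\cup(\cQ-\cQ)\cup\cF$. For each $l\ge0$ with $\epsilon_l=2^{-l}d\ge d^2$, fix $2\epsilon_l$-nets of $\cU$ and $\cV$ of log-cardinality $O(n4^ld^2)$. The \emph{atoms} of level $0$ are the points of the two coarsest nets. The atoms of level $l\ge1$ are the differences of norm at most $6\epsilon_l$ between points of nets $l$ and $l-1$ of the same class. An atom $a$ of level $l$ has cost $c(a)=4^ld^2$. The cost $c(S)$ of a set of atoms is the sum of their costs.

Start from $(U,V)=(U_0,V_0)$. For a set $S$ of atoms, let $U_S,V_S$ be the spaces obtained by adjoining them, and define the gain
\begin{equation*}
G(S)=\|\Pi_{U_S\otimes V_S}\,p\|^2-\|\Pi_{U\otimes V}\,p\|^2 ,
\end{equation*}
where $\Pi$ denotes orthogonal projection. The gain is the squared norm of the functional $\varphi\mapsto\E[\varphi(X,Z)]$ on $\cK_S=(U_S\otimes V_S)\ominus(U\otimes V)$.

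Split the data of this step into $J$ equal folds. In round $j=1,\dots,J$, estimate this functional robustly on fold $j$, and let $\hat G(S)$ be the squared norm of the estimate. Set $\hat G(S)=0$ if $c(S)>1$. Then adjoin the atoms of
\begin{equation*}
S_j\in\argmax_S\ \big\{\hat G(S)-2jL^3c(S)\big\}.
\end{equation*}
From now on $U,V$ denote the final spaces. We write $u^\perp=u-\Pi_Uu$ and $v^\perp=v-\Pi_Vv$.

\begin{lemma}[Decoupling]\label{lem:decouple}
With high probability, $\dim U+\dim V\lesssim d^{-2}$ and, for all $u\in\cU$, $v\in\cV$, $e\in U$ and $f\in V$,
\begin{gather*}
|B(u^\perp,f)|\lesssim\tau(\|u^\perp\|+d)\|f\|,\qquad |B(e,v^\perp)|\lesssim\tau\|e\|(\|v^\perp\|+d),\\
|B(u^\perp,v^\perp)|\lesssim\tau(\|u^\perp\|+d)(\|v^\perp\|+d).
\end{gather*}
\end{lemma}

\section{Tikhonov Iteration on Fresh Folds}\label{sec:iterate}

Define $A:U\to V$ by $\ip{Ae}f=B(e,f)$. For $h\in\cH$, define $\ell_h\in U$ by $\ip{\ell_h}e=\E[h(X)e(X)]$. Compute robust estimates $\hat A$ and $\hat\ell_h$, the latter for $h$ in a $d$-net of $\cH$.

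The source condition refers to the inner product of $L_2(P_X)$, so our penalty has to imitate that inner product. Among self-adjoint operators on $U$ with spectrum in $[1/\kappa,\kappa]$, let $\hat\Sigma$ minimize the maximum over the net of $\|\hat\Sigma\Pi_Uh-\hat\ell_h\|/(d+\|h^\perp\|)$. Set
\begin{gather*}
M=(\hat A^*\hat A+\tau^2\hat\Sigma)^{-1}\hat A^*,\qquad R=\mathrm{Id}-M\hat A,\\
\|e\|_\tau=\|e\|+\|\hat Ae\|/\tau,\qquad [u]=\|u^\perp\|+\|R\Pi_Uu\|_\tau .
\end{gather*}
The seminorm $[u]$ can be computed from the data. It measures the part of $u$ that regularized inversion fails to recover. The dual seminorm $[v]$ is defined in the same way from $\hat A^*$.

\begin{lemma}[Regularization bias]\label{lem:bias}
With high probability, $\|\hat A-A\|\lesssim d$, $\|Mf\|_\tau\lesssim\|f\|/\tau$ for all $f\in V$, and $[u]\lesssim\|u\|$ for all $u$. Under Assumptions~\ref{a:source} and~\ref{a:closed}(b), also $[h_0]\lesssim L^3d^{b_h}$. The dual statements hold as well.
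\end{lemma}

Take a starting value $\check h\in\cH\cup\{0\}$. It may depend on any data that are used neither in the iterations nor in the final average. Put $e_0=0$. For $j=1,\dots,J$, let $\E_j$ be the average over a fresh fold of size of order $n/L$, and define $\hat r_j\in V$ and $e_j\in U$ by
\begin{equation}\label{eq:iter}
\ip{\hat r_j}f=\E_j\big[m(W;f)-(\check h+e_{j-1})(X)f(Z)\big]\quad(f\in V),\qquad e_j=M(\hat r_j+\hat Ae_{j-1}).
\end{equation}
Let $\hat h=\check h+e_J$. Obtain $\hat q$ from $\check q\in\cQ\cup\{0\}$ in the same way, on different folds. Let $\E'$ be the average over the held-out half, and put $\hat\theta'=\E'[\psi(W;\hat h,\hat q)]$. Write $\rho_0=\psi(W;h_0,q_0)-\theta_0$.

\begin{theorem}[Third-order remainder]\label{thm:expand}
Let $u=h_0-\check h$, $v=q_0-\check q$, $I_h=[u]+d$ and $I_q=[v]+d$. Then
\begin{equation*}
\hat\theta'-\theta_0=\E'[\rho_0]+O_p\Big(\min\big\{\tau I_hI_q,\ I_h\|\T^*v\|,\ I_q\|\T u\|\big\}\Big)+O_p\Big(\frac{\sqrt L\,(I_h+I_q)+L^{-2}}{\sqrt n}\Big).
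\end{equation*}
\end{theorem}

This theorem uses neither source conditions nor closedness. Since $[u]\lesssim\|u\|$, it applies to arbitrary preliminary estimators in $\cH$ and $\cQ$. For errors of order at least $d$, it improves the usual product $\|u\|\|v\|$ by the factor $\tau$.

\section{Sharp Conditions for Asymptotically Normal Inference}

\subsection{Guarantees without Knowledge of the Source Orders}

It remains to choose the starting values. For $h$ and $f$ in $\delta$-nets of $\cH$ and $\cF$, let $\hat\mu(h,f)$ be a robust estimate of $\E[m(W;f)-h(X)f(Z)]$. Let $\tilde\cH$ contain the net points $h$ such that $|\hat\mu(h,f)|\le C_0\delta\|f\|$ for all net points $f$. Here $C_0$ is a large constant depending only on $\kappa$.

\begin{lemma}[Starting values]\label{lem:start}
Under Assumptions~\ref{a:source} and~\ref{a:closed}(a), the following hold with high probability. The set $\tilde\cH$ contains a point within $\delta$ of $h_0$. Every $h\in\tilde\cH$ satisfies $\|\T(h_0-h)\|\lesssim\delta$. An element $h$ of least empirical $L_2$ norm satisfies $\|h_0-h\|\lesssim\delta^{b_h/(1+b_h)}$.
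\end{lemma}

If $\alpha<3/8$, let $\check h$ minimize $[h]$ over $\tilde\cH$. If $\alpha\ge3/8$, let it minimize the empirical norm. Use zero if $\tilde\cH$ is empty, and choose $\check q$ likewise. Compute $\hat\theta'$, exchange the two halves of the sample, and call the average of the two results $\hat\theta$. Let $\hat\sigma^2$ be the empirical variance of the $n$ fitted scores.

\begin{theorem}[Main theorem]\label{thm:main}
Suppose Assumptions~\ref{a:dens}--\ref{a:closed} hold and $\alpha>\alpha_\star$, with $\alpha_\star$ as in \eqref{eq:astar}. Then
\begin{equation*}
\sqrt n(\hat\theta-\theta_0)=\frac1{\sqrt n}\sum_{i=1}^n\rho_0(W_i)+o_p(1).
\end{equation*}
If $\E[\rho_0^2]$ is bounded away from zero, then $\sqrt n(\hat\theta-\theta_0)/\hat\sigma$ converges in distribution to $N(0,1)$.

Under the same assumptions and for any $\alpha\le1/4$, whether or not it exceeds $\alpha_\star$,
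\begin{equation*}
\hat\theta-\theta_0=O_p\big(n^{-1/2}+L^9\delta^{1+s}\big).
\end{equation*}
\end{theorem}

Because the law may change with $n$, these conclusions are uniform over the laws that satisfy the assumptions.

\begin{proof}
We apply Theorem~\ref{thm:expand} to each half. By Lemma~\ref{lem:start}, $\|\T u\|+\|\T^*v\|\lesssim\delta$ with high probability.

Suppose $\alpha<3/8$. Comparing $\check h$ with a point of $\tilde\cH$ within $\delta$ of $h_0$ gives $[\check h]\le[h_0]+C\delta$. By Lemma~\ref{lem:bias}, $I_h\lesssim L^3d^{b_h}$, and similarly $I_q\lesssim L^3d^{b_q}$. The second remainder in Theorem~\ref{thm:expand} is thus $o_p(n^{-1/2})$, and the first is
\begin{equation*}
O_p\big(\min\{L^9d^{1+s},\ L^3\delta d^{\,b}\}\big).
\end{equation*}
This proves the last claim. Now let $\alpha>\alpha_\star$. If $s>1$, then $(1+s)\min(\alpha,1/4)>1/2$, so $L^9d^{1+s}=o(n^{-1/2})$. If $s\le1$, then $\alpha_\star<3/8$ forces $b>1/2$ and $\alpha_\star=(2-b)/4\ge1/4$. In that case $L^3\delta d^{\,b}=L^3n^{-\alpha-b/4}=o(n^{-1/2})$.

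Suppose $\alpha\ge3/8$ and $\alpha>\alpha_\star$. Then $\alpha>(1+b)/(2+4b)$, because this number is below $3/8$ for $b>1/2$ and equals $\alpha_\star$ otherwise. Lemmas~\ref{lem:bias} and~\ref{lem:start} give $I_h\lesssim\delta^{b_h/(1+b_h)}+d$, and similarly for $I_q$. The first remainder is $O_p(\delta^{(1+2b)/(1+b)}+\delta d)$, and both remainders are $o_p(n^{-1/2})$.

Since $\rho_0$ is bounded, the Lindeberg theorem applies. By \eqref{eq:score} below and Markov's inequality, the fitted scores differ from $\psi(W;h_0,q_0)$ by $o_p(1)$ in empirical $L_2$ norm. Hence $\hat\sigma^2-\E[\rho_0^2]=o_p(1)$.
\end{proof}

\begin{remark}[Without Assumption~\ref{a:closed}(b)]\label{rem:nob}
If we always start from the element of least empirical norm, then Theorem~\ref{thm:expand} and Lemma~\ref{lem:start} bound the first remainder by $\tau(\delta^{b_h/(1+b_h)}+d)(\delta^{b_q/(1+b_q)}+d)$, using only part (a). For $\beta_h,\beta_q\ge1$, this already gives asymptotic normality for all $\alpha>1/4$.
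\end{remark}

\subsection{Matching Lower Bounds}

\begin{theorem}[Lower bounds]\label{thm:lower}
Fix $\beta_h,\beta_q>0$ and $\alpha\in(0,1/2)$. In each case below there are constants $\kappa$ and $c>0$ with the following property. For all large $n$, there are reference measures, maps $m,\tilde m$ and classes $\cH,\cQ,\cF,\cG$ such that every estimator $\tilde\theta$ satisfies
\begin{equation*}
\sup_P P\big(|\tilde\theta-\theta_0|\ge\varepsilon_n\big)\ge1/3 .
\end{equation*}
The supremum is over laws that satisfy Assumptions~\ref{a:dens}--\ref{a:closed} and $\E[\rho_0^2]\ge c$.
\begin{enumerate}
\item[(i)] For all values of the parameters, one can take $\varepsilon_n=c\,\delta^{1+s}$.
\item[(ii)] If $s<1$ and $\alpha<\alpha_\star$, one can take $\varepsilon_n=n^{-1/2+c}$.
\end{enumerate}
In particular, uniform root-$n$ consistency is impossible if $s\ne1$ and $\alpha<\alpha_\star$.
\end{theorem}

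Part (i) shows that the truncation of each source order at one is inherent. It also shows that the term $\delta^{1+s}$ in Theorem~\ref{thm:main} is optimal up to logarithms. In part (ii) the operator is known, so the jump of $\alpha_\star$ at $s=1$ is not caused by having to learn it. Both constructions use sparse linear classes. We do not claim sharpness at $s=1$, or within the subfamily of convex classes.

\begin{remark}[The joint law must be restricted]\label{rem:need}
If the upper bound on $p$ is dropped and everything else is kept, the error can be of order $\delta^2$ for all source orders. No exponent below $1/4$ is then possible. This is the usual obstruction for regression, and Appendix~\ref{app:lower} includes the short proof.
\end{remark}

\appendix

\section{Preliminary Lemma}\label{app:mom}

We use the median-of-means bound \citep[see][]{LM}. Given $N$ copies of a real variable $\xi$ and $x\ge1$, the median of $\lceil8x\rceil$ block means is within $C\sqrt{\E[\xi^2]\,x/N}$ of $\E[\xi]$ with probability at least $1-e^{-x}$. If there are more blocks than observations, the estimate zero satisfies the same bound. We call $x$ the confidence parameter.

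\begin{lemma}[Robust estimates of forms]\label{lem:mom}
Let $\xi(W;e,f)$ be bilinear on Hilbert spaces of dimensions $D_1,D_2$, with $\E[\xi(W;e,f)^2]\le\kappa\|e\|^2\|f\|^2$. For $x\ge1$, there is an estimate of the form $\E[\xi(W;\cdot,\cdot)]$ whose operator-norm error is at most $C\sqrt{(D_1+D_2+x)/N}$ with probability at least $1-e^{-x}$. Linear functionals are the case $D_2=1$.
\end{lemma}

\begin{proof}
Take $1/4$-nets of the two unit spheres, with at most $9^{D_1+D_2}$ pairs of points. Apply median-of-means to each pair with parameter $x+(D_1+D_2)\log9$. Choose a bilinear form that minimizes the largest deviation from these estimates. The true form is a competitor, so on the nets the chosen form has at most twice the largest estimation error. The operator norm of a form is at most twice its largest absolute value on the nets.
\end{proof}

\section{Proof of Lemma~\ref{lem:approx}}

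Since $\|g_t(x)\|\le\kappa$, the Hilbert--Schmidt norm of $K$ is at most $\kappa$. This gives the dimension bound. It also follows from the definition of $U_0$ that $\dist(Kf,U_0)\le d$ whenever $\|f\|\le1$.

Fix $t$ and condition on the earlier observations and on $X_t=x$. Define
\begin{equation*}
e_{i,t}=\T^*f_i-\ip{g_t(\cdot)}{f_i},\qquad \zeta_i=k_i-\T^*f_i,\qquad y_{i,t}=4\kappa^2\eta^2\Delta_{i,t}^2 ,
\end{equation*}
so that $\Delta_{i,t}=e_{i,t}(x)+\zeta_i(x)$. The conditional density satisfies $p(z\mid x)\le\kappa^2$, and hence $\|p(\cdot\mid x)\|\le\kappa$ and $\E[f_i(Z)^2\mid X=x]\le\kappa^2$. Therefore, conditionally,
\begin{equation*}
\E[\xi_{i,t}]=\eta\Delta_{i,t}e_{i,t}(x),\qquad \E[\xi_{i,t}^2]\le y_{i,t}\le1/64 ,
\end{equation*}
where the last step uses $|\Delta_{i,t}|\le2\kappa$. The update factor $\chi_{i,t}=1+\xi_{i,t}+\xi_{i,t}^2-y_{i,t}$ is at least $1/2$. Thus the weights stay positive, and the minimizer $g_t(x)$ is unique and measurable.

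\medskip\noindent\textbf{Upper bound on the weights.}
The projection of $p(\cdot\mid x)$ on the span of the $f_i$ lies in $\mathbb B$, and its inner product with $f_i$ is $\T^*f_i(x)$. The first-order condition for $g_t(x)$, in the direction of this projection, reads
\begin{equation*}
\sum_i\Omega_{i,t-1}\Delta_{i,t}e_{i,t}(x)\le0 .
\end{equation*}
So $\sum_i\Omega_{i,t}$ is a supermartingale. With probability at least $1-1/n$, we have $\Omega_{i,N}\le In$ for all $i$.

\medskip\noindent\textbf{Lower bound on the weights.}
Drop the indices. Since $(1+\xi+\xi^2)(1-\xi+\xi^2)\ge1$ and $\chi(1+\xi+\xi^2)\ge3/8$, we have $1/\chi\le1-\xi+\xi^2+3y$. Conditionally,
\begin{equation*}
\E[1/\chi]\le1-\eta\Delta e(x)+4y=1-\eta\big(\Delta e(x)-\Delta^2/2\big)=1-\tfrac\eta2\big(e(x)^2-\zeta(x)^2\big).
\end{equation*}
Average over $X_t$ and use $1-a\le\exp(-a)$. It follows that
\begin{equation*}
\E\Big[\Omega_{i,N}^{-1}\exp\Big\{\frac\eta2\sum_{t\le N}\big(\|e_{i,t}\|_P^2-\|\zeta_i\|_P^2\big)\Big\}\Big]\le1 .
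\end{equation*}
With probability at least $1-1/n$, the variable in brackets is at most $In$ for all $i$. Combining the two bounds with Jensen's inequality gives
\begin{equation}\label{eq:oracle}
\|Kf_i-\T^*f_i\|_P^2\le\|k_i-\T^*f_i\|_P^2+\frac{4\log(In)}{\eta N}\qquad\text{for all }i .
\end{equation}

\medskip\noindent\textbf{Conclusion.}
The last term of \eqref{eq:oracle} is $O(d^2)$. Some pair has $\|f_i-f_0\|\le d$ and $\|k_i-\gamma h_0\|\le2d$. For this pair, \eqref{eq:pair} and \eqref{eq:oracle} give $\|Kf_i-\gamma h_0\|\lesssim d$. Hence $\dist(h_0,U_0)\lesssim d/\gamma\lesssim d^{b_h}$. \qed

\section{Proof of Lemma~\ref{lem:decouple}}

Let $\Lambda=L^3$, and let $G_j$ and $\hat G_j$ be the gain and its estimate at the start of round $j$. Define
\begin{equation*}
\Gamma_j=\max_S\big\{G_j(S)-(2j-1)\Lambda c(S)\big\}.
\end{equation*}
The empty set shows that $\Gamma_j\ge0$, and \eqref{eq:product} shows that $\Gamma_1\le\kappa$. We prove by induction that, with high probability,
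\begin{equation}\label{eq:halve}
\Lambda c(S_j)\le\tfrac65\Gamma_j,\qquad\Gamma_{j+1}\le\Gamma_j/2\qquad(j\le J).
\end{equation}
These inequalities for the earlier rounds bound the total cost adjoined by $12\kappa/(5\Lambda)\le1$. Each atom costs at least $d^2$, so both spaces have dimension at most $(\kappa^2+1)d^{-2}$.

\medskip\noindent\textbf{Estimating all gains.}
Condition on the earlier rounds. If $0<c(S)\le1$, then $|S|\le c(S)/d^2\le d^{-2}$, and so
\begin{equation*}
\dim\cK_S\le|S|(\dim U+\dim V+|S|)\lesssim c(S)/d^4\le nc(S).
\end{equation*}
There are at most $\exp(C'n4^ld^2)$ atoms of level $l$. Use the confidence parameter $x(S)=(C'+1)nc(S)+2L$. Then
\begin{equation*}
\sum_Se^{-x(S)}\le n^{-2}\prod_a\big(1+e^{-(C'+1)nc(a)}\big)\le n^{-2}\exp\Big(\sum_le^{-n4^ld^2}\Big)\lesssim n^{-2}.
\end{equation*}
We have $\E[\varphi(X,Z)^2]\le\kappa\|\varphi\|^2$, and the fold has size of order $n/L$. By Lemma~\ref{lem:mom}, with probability $1-O(n^{-2})$,
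\begin{equation*}
\big|\hat G_j(S)^{1/2}-G_j(S)^{1/2}\big|\le\sqrt{C_1Lc(S)}\qquad\text{for all }S.
\end{equation*}
This includes the sets with $c(S)>1$, because $G_j\le\kappa$. Therefore
\begin{equation}\label{eq:gain}
|\hat G_j(S)-G_j(S)|\le\frac{G_j(S)}{32J}+64C_1JLc(S)\le\frac{\Gamma_j}{32}+\frac{\Lambda c(S)}8 .
\end{equation}
The second step uses $G_j(S)\le\Gamma_j+2J\Lambda c(S)$ and $64C_1JL\le\Lambda/16$.

\medskip\noindent\textbf{Halving.}
Comparing $S_j$ with the empty set and using \eqref{eq:gain} gives
\begin{equation*}
0\le\hat G_j(S_j)-2j\Lambda c(S_j)\le\tfrac{33}{32}\Gamma_j-\tfrac78\Lambda c(S_j).
\end{equation*}
This proves the first part of \eqref{eq:halve}. Next compare $S_j$ with $S_j\cup S$, for any $S$. Optimality gives $\hat G_j(S_j\cup S)-\hat G_j(S_j)\le2j\Lambda c(S)$. Gains telescope, so
\begin{align*}
G_{j+1}(S)=G_j(S_j\cup S)-G_j(S_j)
&\le2j\Lambda c(S)+\frac{\Gamma_j}{16}+\frac\Lambda8\big(2c(S_j)+c(S)\big)\\
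&\le(2j+1)\Lambda c(S)+\Big(\frac1{16}+\frac3{10}\Big)\Gamma_j .
\end{align*}
This proves the second part. After $J$ rounds, $\Gamma_{J+1}\le1/n\le d^2$. The final spaces thus satisfy $G(S)\lesssim L^4c(S)$ for all $S$.

\medskip\noindent\textbf{Chaining.}
Let $a$ be an atom in $x$, let $a'$ be an atom in $z$, and let $f\in V$. Then $a^\perp\otimes f\in\cK_{\{a\}}$ and $a^\perp\otimes a'^\perp\in\cK_{\{a,a'\}}$. Hence
\begin{equation}\label{eq:atoms}
|B(a^\perp,f)|\lesssim L^2\sqrt{c(a)}\,\|a^\perp\|\|f\|,\qquad
|B(a^\perp,a'^\perp)|\lesssim L^2\big(\sqrt{c(a)}+\sqrt{c(a')}\big)\|a^\perp\|\|a'^\perp\| .
\end{equation}
By \eqref{eq:product}, these bounds extend to arbitrary functions if we assign them cost one.

Approximate $u\in\cU$ in the successive nets. This writes $u$ as a sum of one atom $a_l$ from each level and a remainder of norm at most $4d^2$, to which we assign cost one. We have $\|a_0^\perp\|\le\|u^\perp\|+2d$, and $\|a_l^\perp\|\le6\cdot2^{-l}d$ for $l\ge1$. There are $O(L)$ levels, so the pieces satisfy
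\begin{equation*}
\sum\|a^\perp\|\lesssim\|u^\perp\|+d,\qquad\sum\sqrt{c(a)}\,\|a^\perp\|\lesssim Ld\,(\|u^\perp\|+d).
\end{equation*}
Decompose $v\in\cV$ in the same way. Summing \eqref{eq:atoms} and its mirror image over the pieces proves the three inequalities. \qed

\section{Proof of Lemma~\ref{lem:bias}}

Work on the event of Lemma~\ref{lem:decouple}, where the dimensions are $O(d^{-2})=O(nd^2)$. Lemma~\ref{lem:mom}, with parameter $nd^2+2L$, gives $\|\hat A-A\|\lesssim d$ and $\|\hat\ell_h-\ell_h\|\lesssim d$ for all net points $h$. In particular,
\begin{equation}\label{eq:A}
\|Ae\|\lesssim\tau\|e\|_\tau\qquad(e\in U).
\end{equation}
Let $H=\hat A^*\hat A+\tau^2\hat\Sigma$. Then $\ip{He}e\gtrsim\tau^2\|e\|_\tau^2$ and $R=\tau^2H^{-1}\hat\Sigma$. For $e=Mf$ we have $\ip{He}e=\ip f{\hat Ae}\le\tau\|f\|\|e\|_\tau$, which proves the bound on $M$. For $e=Rx$ we have
\begin{equation}\label{eq:R}
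\|e\|_\tau^2\lesssim\ip{\hat\Sigma x}e .
\end{equation}
Thus $\|Rx\|_\tau\lesssim\|x\|$ and $[u]\lesssim\|u\|$.

Now add Assumptions~\ref{a:source} and~\ref{a:closed}(b). The true Gram operator $\Sigma$, defined by $\ip{\Sigma e}{e'}=\E[e(X)e'(X)]$, has spectrum in $[1/\kappa,\kappa]$ and satisfies $\|\Sigma\Pi_Uh-\ell_h\|\le\kappa\|h^\perp\|$. It is a competitor in the definition of $\hat\Sigma$. So $\|\hat\Sigma\Pi_Uh-\ell_h\|\lesssim d+\|h^\perp\|$ on the net. Passing to the net point nearest to $h_0$ and using Lemma~\ref{lem:approx}, we get
\begin{equation*}
\|\hat\Sigma\Pi_Uh_0-\ell_{h_0}\|\lesssim d^{b_h}.
\end{equation*}
Since $f_0\in\cV$, Lemma~\ref{lem:decouple} and \eqref{eq:A} give $|B(e,f_0)|\le\|Ae\|+|B(e,f_0^\perp)|\lesssim\tau\|e\|_\tau$. By \eqref{eq:pair},
\begin{equation*}
\gamma\,|\ip{\ell_{h_0}}e|\le|B(e,f_0)|+Cd\|e\|\lesssim\tau\|e\|_\tau .
\end{equation*}
As $\tau/\gamma=\kappa^2L^3d^{b_h}$, these bounds yield $|\ip{\hat\Sigma\Pi_Uh_0}e|\lesssim L^3d^{b_h}\|e\|_\tau$. Apply \eqref{eq:R} with $x=\Pi_Uh_0$, and add $\|h_0^\perp\|\lesssim d^{b_h}$. \qed

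\section{Proof of Theorem~\ref{thm:expand}}

Condition on the data that determine the spaces, the operators and the starting values. Work on the events of Lemmas~\ref{lem:decouple} and~\ref{lem:bias}. Note that $u\in\cU$ and $v\in\cV$.

\medskip\noindent\textbf{The error recursion.}
Put $x=\Pi_Uu$ and $\Delta_j=x-e_j$, so that $h_0-\check h-e_j=u^\perp+\Delta_j$. Let $w\in V$ represent $B(u^\perp,\cdot)$ on $V$. By Lemma~\ref{lem:decouple}, $\|w\|\lesssim\tau(\|u^\perp\|+d)$. Since $\E[m(W;f)]=B(h_0,f)$, we can write
\begin{equation*}
\hat r_j=w+A\Delta_{j-1}+\xi_j ,
\end{equation*}
where $\xi_j$ has mean zero given the earlier folds. By Assumption~\ref{a:msc} and \eqref{eq:product},
\begin{equation}\label{eq:noise}
\E\big[\ip{\xi_j}f^2\mid\text{earlier folds}\big]\lesssim(1+\|\Delta_{j-1}\|^2)\,\|f\|^2L/n .
\end{equation}
With $D=M(\hat A-A)$, the iteration \eqref{eq:iter} becomes
\begin{equation}\label{eq:rec}
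\Delta_j=Rx-Mw+D\Delta_{j-1}-M\xi_j,\qquad\Delta_0=x .
\end{equation}
Lemma~\ref{lem:bias} gives $\|De\|_\tau\le C(d/\tau)\|e\|\le\|e\|/2$. Hence the mean $\bar\Delta=\E[\Delta_J]$ satisfies
\begin{equation*}
\|\bar\Delta\|_\tau\le2\|Rx\|_\tau+2\|Mw\|_\tau+2^{-J}\|x\|\lesssim I_h .
\end{equation*}
Write $h_0-\hat h=\bar u+\zeta$, where $\bar u=u^\perp+\bar\Delta$ and $\zeta=-\sum_jD^{J-j}M\xi_j$. Decompose $q_0-\hat q=\bar v+\zeta'$ in the same way. The noise terms $\zeta$ and $\zeta'$ are independent.

\medskip\noindent\textbf{The noise.}
Sum \eqref{eq:noise} over an orthonormal basis of $V$. Since $\dim V\lesssim nd^2$, we get
\begin{equation*}
\E\|M\xi_j\|^2\lesssim L^{-5}\big(1+\E\|\Delta_{j-1}\|^2\big).
\end{equation*}
Minkowski's inequality in \eqref{eq:rec} now gives $(\E\|\Delta_j\|^2)^{1/2}\le C+\frac34(\E\|\Delta_{j-1}\|^2)^{1/2}$. So $\E\|\Delta_j\|^2\lesssim1$ for all $j$. Let $\ell$ be a linear functional on $U$ with $|\ell(e)|\le\tau t\|e\|_\tau$. Then $\ell\circ D^{J-j}M$ has norm $O(2^{-(J-j)}t)$. Martingale increments are orthogonal, so
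\begin{equation}\label{eq:zeta}
\E\|\zeta\|^2\lesssim L^{-5},\qquad\E[\ell(\zeta)^2]\lesssim t^2L/n .
\end{equation}

\medskip\noindent\textbf{The product of the means.}
We have $\|\bar u\|\lesssim I_h$. Lemma~\ref{lem:decouple} and \eqref{eq:A} give
\begin{equation}\label{eq:ubar}
|B(\bar u,f)|\lesssim\tau I_h\|f\|\quad(f\in V),\qquad|B(\bar u,v^\perp)|\lesssim\tau I_hI_q .
\end{equation}
The mirror statements hold for $\bar v$. Since $\bar v-v^\perp\in V$ has norm $O(I_q)$, we obtain $|B(\bar u,\bar v)|\lesssim\tau I_hI_q$.

For the other two bounds, let $r=w+Ax$. It represents $B(u,\cdot)$ on $V$, so $\|r\|\lesssim\|\T u\|$. The means $\bar e_j=\E[e_j]$ obey $\bar e_j=Mr+D\bar e_{j-1}$, whence $\|\bar e_J\|\lesssim\|\T u\|/\tau$. Because $\bar u=u-\bar e_J$,
\begin{equation*}
|B(\bar u,\bar v)|\le|B(u,\bar v)|+|B(\bar e_J,\bar v)|\lesssim\|\T u\|I_q+\tau I_q\|\bar e_J\|\lesssim I_q\|\T u\| .
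\end{equation*}
By symmetry, also $|B(\bar u,\bar v)|\lesssim I_h\|\T^*v\|$.

\medskip\noindent\textbf{The remaining terms.}
Apply \eqref{eq:zeta} with $\ell=B(\cdot,\bar v)$, for which $t\lesssim I_q$ by the mirror image of \eqref{eq:ubar}. This gives $\E[B(\zeta,\bar v)^2]\lesssim LI_q^2/n$. Likewise $\E[B(\bar u,\zeta')^2]\lesssim LI_h^2/n$. Next condition on $\zeta'$ and take $\ell=B(\cdot,\zeta')$, for which $t\lesssim\|\zeta'\|$ by \eqref{eq:A}. This gives $\E[B(\zeta,\zeta')^2]\lesssim L^{-4}/n$. We have now bounded all four parts of the bias in \eqref{eq:dr}.

Finally, Assumption~\ref{a:msc}, the boundedness of $h_0$ and $q_0$, and \eqref{eq:product} give
\begin{equation}\label{eq:score}
\begin{aligned}
\|\psi(\cdot\,;\hat h,\hat q)-\psi(\cdot\,;h_0,q_0)\|_P
&\lesssim\|\hat h-h_0\|+\|\hat q-q_0\|+\|\hat h-h_0\|\|\hat q-q_0\|\\
&=O_p\big(I_h+I_q+L^{-5/2}\big).
\end{aligned}
\end{equation}
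By Chebyshev's inequality, the centered average of this difference over the held-out half is smaller by a factor of order $n^{-1/2}$. \qed

\section{Proof of Lemma~\ref{lem:start}}

The variable $m(W;f)-h(X)f(Z)$ has mean $B(h_0-h,f)$ and second moment $O(\|f\|^2)$. Use the confidence parameter $2n\delta^2+2L$. With high probability, $|\hat\mu(h,f)-B(h_0-h,f)|\le C\delta\|f\|$ for all pairs of net points. Take $C_0=C+\kappa$. Then the net point $h^\circ$ nearest to $h_0$ belongs to $\tilde\cH$.

Let $h\in\tilde\cH$ and $r=\T(h_0-h)$. By closedness, some net point $f$ has $\|2f-r\|\le2\delta$. Thus
\begin{equation*}
\|r\|_P^2\le2|B(h_0-h,f)|+C\delta\|r\|\lesssim\delta(\|r\|+\delta),
\end{equation*}
and $\|r\|\lesssim\delta$.

Now let $h$ have least empirical norm in $\tilde\cH$, and put $u=h-h^\circ$. Bernstein's inequality and a union bound over the net give $\|h\|_P^2-\|h^\circ\|_P^2\lesssim\delta\|u\|+\delta^2$ with high probability. The source condition and H\"older's inequality for the spectral measure give $|\E[h_0u]|\le\kappa\|\T u\|_P^{b_h}\|u\|_P^{1-b_h}$. Since $\|\T u\|\lesssim\delta$,
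\begin{equation*}
\|u\|_P^2=\|h\|_P^2-\|h^\circ\|_P^2-2\E[h^\circ u]\lesssim\delta\|u\|+\delta^2+\delta^{b_h}\|u\|^{1-b_h}.
\end{equation*}
Hence $\|u\|\lesssim\delta^{b_h/(1+b_h)}$, and the same bound holds for $\|h-h_0\|$. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

In each construction, $W=(X,Z,Y,\tilde Y)$ takes finitely many values, $Y,\tilde Y\in\{\pm1\}$, and $\tilde m(W;h)=\tilde Yh(X)$. The reference measures and the marginals of $X$ and $Z$ are uniform. We exhibit two mixtures of admissible laws whose $n$-sample total variation distance tends to zero. The parameter is constant within each mixture, and the two values differ by at least $2\varepsilon_n$. The theorem then follows from the usual reduction to testing.

Let $N=\lfloor e^{n\delta^2/5}\rfloor$. On each side we specify a dictionary of at most $N+1$ functions. The classes $\cH,\cQ$ consist of the linear combinations of two dictionary elements that are bounded by one. The classes $\cG,\cF$ consist of the combinations of four elements with norm at most one. Each class contains an $\epsilon$-net with at most $(N+1)^4(3/\epsilon)^4$ points, so the complexity bound in Assumption~\ref{a:class} holds.

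\medskip\noindent\textbf{Part (i): one hidden singular direction.}
Let $X,Z\in\{\pm1\}^{\{0,\dots,N\}}$, with the coordinates as dictionaries. Let $m(W;q)=Yq(Z)$, and put $\sigma=c_1\delta$ for a small constant $c_1$. For $1\le j\le N$, define
\begin{equation*}
\phi_+=\sqrt{1-\sigma^2}\,x_0+\sigma x_j,\qquad\phi_-=-\sigma x_0+\sqrt{1-\sigma^2}\,x_j .
\end{equation*}
Let $\chi_\pm$ be the same functions of $z$. Let $P_j$ have the following density with respect to the uniform law:
\begin{equation*}
p_j=1+\tfrac14\phi_+\chi_++\sigma\phi_-\chi_-+y\big(\tfrac18\chi_++\tfrac12\sigma^{1+\beta_h}\chi_-\big)+\tilde y\big(\tfrac18\phi_++\tfrac12\sigma^{1+\beta_q}\phi_-\big).
\end{equation*}
For large $n$, $p_j\in[1/3,2]$. Apart from the constants, the singular pairs of $\T$ are $(\phi_+,\chi_+)$ and $(\phi_-,\chi_-)$, with values $1/4$ and $\sigma$. The solutions are
\begin{equation*}
h_0=\tfrac12(\phi_++\sigma^{\beta_h}\phi_-),\qquad q_0=\tfrac12(\chi_++\sigma^{\beta_q}\chi_-).
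\end{equation*}
They lie in $\cH$ and $\cQ$, and their source elements have norms at most $4^{\beta_h}$ and $4^{\beta_q}$. The operator $\T$ maps the dictionary into the span of $z_0,z_j$, and $\T^*$ maps its dictionary into the span of $x_0,x_j$. Together with the norm bound in \eqref{eq:pair}, this verifies Assumption~\ref{a:closed}.

Let $\mathsf T$ be the $2\times2$ matrix of $\T$ in the coordinates $(0,j)$, and let $\mathsf h,\mathsf q$ be the coefficient vectors of $h_0,q_0$. Averaging $p_j$ over $(x_j,z_j)$ gives
\begin{equation*}
p_0=1+\mathsf T_{00}x_0z_0+(\mathsf T\mathsf h)_0\,yz_0+(\mathsf T^\top\mathsf q)_0\,\tilde yx_0 ,
\end{equation*}
which does not depend on $j$. Its three coefficients tend to $1/4$, $1/8$ and $1/8$, so $P_0$ is also admissible. Under all these laws, the score is uniformly close to $\frac12\tilde yx_0+\frac12yz_0-\frac14x_0z_0$, so its variance is bounded below. The two parameter values differ by
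\begin{equation*}
\mathsf q^\top\mathsf T\mathsf h-\frac{(\mathsf T\mathsf h)_0(\mathsf T^\top\mathsf q)_0}{\mathsf T_{00}}
=\frac{\det\mathsf T}{\mathsf T_{00}}\,\mathsf h_j\mathsf q_j
\gtrsim\sigma(\sigma+\sigma^{\beta_h})(\sigma+\sigma^{\beta_q})\ge\sigma^{1+s}.
\end{equation*}
We have $|p_j-p_0|\le C\sigma$. For $j\ne j'$, integrating out $(x_j,z_j)$ shows that $\int(p_j-p_0)(p_{j'}-p_0)/p_0=0$. Thus the chi-square divergence of $N^{-1}\sum_jP_j^n$ from $P_0^n$ is at most $e^{C'n\sigma^2}/N$. This tends to zero if $c_1$ is small enough.

\medskip\noindent\textbf{Part (ii): many equal singular values.}
By symmetry, assume $b=\beta_h\ge\beta_q$. Both orders are below one. Choose $\varrho$ with
\begin{equation}\label{eq:varrho}
\max\Big\{\frac14,\ \frac\alpha{1+b}\Big\}<\varrho<\min\Big\{\frac1{2+2s},\ \frac{1/2-\alpha}b\Big\}.
\end{equation}
This is possible because $s<1$, $s\le2b$, $\alpha<(2-b)/4$ and $\alpha<(1+b)/(2+4b)$. Let $D$ be a power of two with $\sigma:=1/(2\sqrt D)\asymp n^{-\varrho}$. Let $\mathsf H$ be a $D\times D$ Hadamard matrix.

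Take $X=(\varsigma,i)$ and $Z=(\varsigma',j)$ in $\{\pm1\}\times\{1,\dots,D\}$, with joint density $1+\frac12\varsigma\varsigma'\mathsf H_{ji}$. For $\omega\in\{\pm1\}^D$, put
\begin{equation*}
\phi_\omega=\varsigma\omega_i,\qquad\chi_\omega=\varsigma'(\mathsf H\omega)_j/\sqrt D .
\end{equation*}
These functions have norm one, and $\T\phi_\omega=\sigma\chi_\omega$ and $\T^*\chi_\omega=\sigma\phi_\omega$. Set
\begin{equation*}
a=\min\{\sigma^{1+\beta_q},\ \delta/L\},\qquad r=\min\{\sigma^{1+b},\ 1/(n\sigma aL)\}.
\end{equation*}
By \eqref{eq:varrho}, $r\le a$ for large $n$. For $t\in\{0,1\}$, let $P_{\omega,t}$ make $Y$ and $\tilde Y$ independent given $(X,Z)$, with means $tr\chi_\omega(Z)$ and $a\phi_\omega(X)$. This is a valid law because $|r\chi_\omega|\le r\sqrt D\le1/2$. Take $m(W;q)=(Y+\frac12)q(Z)$. Then
\begin{equation*}
h_0=\tfrac12+t(r/\sigma)\phi_\omega,\qquad q_0=(a/\sigma)\chi_\omega,\qquad\theta_0=t\,ra/\sigma .
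\end{equation*}
The source elements have norms at most two, and $\E[\rho_0^2]\to1/4$. By \eqref{eq:varrho}, for some $c>0$,
\begin{equation*}
ra/\sigma=\min\big\{\sigma^{1+s},\ \sigma^b\delta/L,\ 1/(n\sigma^2L)\big\}\ge2n^{-1/2+c}.
\end{equation*}

\emph{The full mixtures are close.} Let $\omega$ be uniform, and condition on $\mathcal D=(X_l,Z_l,\tilde Y_l)_{l\le n}$. The law of $\mathcal D$ does not depend on $t$. Given $\mathcal D$, the coordinates of $\omega$ are independent, with some mean vector $\mu$. The mutual information between $\omega$ and $\mathcal D$ is at most $na^2$, so Pinsker's inequality gives $\E|\mu|^2\le2na^2$.

Let $n_j$ count the observations whose $Z$ has index $j$. Since $2\varrho<1$, we have $\max_jn_j\le2n/D$ with probability tending to one. On this event, the positive semidefinite matrix $Q=r^2\mathsf H^\top\mathrm{diag}(n_j)\mathsf H/D$ has norm at most $\bar\lambda=2nr^2/D$. Let $\omega,\omega'$ be independent draws from the posterior. One plus the chi-square divergence between the conditional laws of $(Y_l)_{l\le n}$ under $t=1$ and $t=0$ equals
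\begin{equation*}
\E\prod_l\big(1+r^2\chi_\omega(Z_l)\chi_{\omega'}(Z_l)\big)\le\E\exp(\omega^\top Q\omega').
\end{equation*}
By Hoeffding's lemma, the right side can only increase if we replace first $\omega$ and then $\omega'$ by independent $N(\mu,\mathrm{Id})$ vectors. Let $\lambda_k$ be the eigenvalues of $Q$, and let $\tilde\mu_k$ be the coordinates of $\mu$ in its eigenbasis. For $\bar\lambda\le1/2$, the Gaussian integral is
\begin{equation*}
\prod_k(1-\lambda_k^2)^{-1/2}\exp\Big(\frac{\lambda_k\tilde\mu_k^2}{1-\lambda_k}\Big)\le\exp\big(D\bar\lambda^2+2\bar\lambda|\mu|^2\big).
\end{equation*}
Now $\bar\lambda na^2=8(n\sigma ra)^2\le8/L^2$, and $D\bar\lambda^2\le16/L^2$ because $r\le a$. So the conditional divergence tends to zero in probability. The total variation distance between the two mixtures therefore tends to zero.

\emph{Reduction to $N$ sign vectors.} Draw $N$ independent uniform vectors $\omega$. Let $P_\circ$ have the same law of $(X,Z)$, with $Y$ and $\tilde Y$ independent fair signs. The likelihood ratio of $P_{\omega,t}^n$ to $P_\circ^n$ has second moment at most $e^{2na^2}$. By the Cauchy--Schwarz inequality, the expected $L_1$ distance between the mixture over the $N$ draws and the full mixture is at most $(e^{2na^2}/N)^{1/2}$. This tends to zero for both values of $t$.

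By Hoeffding's inequality, a draw violates $\|q_0\|_\infty\le1$ with probability at most $2D\exp(-\sigma^{-2\beta_q}/2)\to0$. Hence there is a realization of the draws for which, after discarding the violators, the two mixtures remain at distance $o(1)$. Take as dictionaries the constant function and the retained $\phi_\omega$, respectively $\chi_\omega$. The operators $\T$ and $\T^*$ map dictionary elements to multiples of dictionary elements. Together with the norm bound in \eqref{eq:pair}, this gives Assumption~\ref{a:closed}, and all retained laws are admissible. \qed

\medskip\noindent\textbf{Proof of Remark~\ref{rem:need}.}
Let $X=Z$ be uniform on $n^3$ points, so that $\T$ is the identity and all source conditions hold. Take $m(W;q)=Yq(Z)$. Compare the uniform law of $(X,Y,\tilde Y)$, for which $\theta_0=0$, with the densities $1+\frac\delta4\omega_x(y+\tilde y)$, for which $\theta_0=\delta^2/16$. For uniform signs $\omega$, the mixture agrees with the uniform law unless some value of $X$ repeats. That event has probability $O(1/n)$. The likelihood ratios have second moment at most $e^{n\delta^2/8}=o(N)$, so the reduction to $N$ sign vectors applies. Use these vectors as both dictionaries. \qed

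\end{document}
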